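# Hidden shifts of unknown functions and the quantum query complexity of graph isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hidden shift problem when neither function is known or injective, over an arbitrary group. More generally, let a known group $G$ permute $N$ positions, and let two $N$-bit strings be given by oracles. We show that $\sqrt{N(1+\log|G|)}\cdot N^{o(1)}$ quantum queries suffice to find, with bounded error, every element of $G$ that maps one string to the other. Consequently, the bounded-error quantum query complexity of graph isomorphism in the adjacency matrix model is $n^{3/2+o(1)}$. For hidden shifts in any finite group we obtain $\sqrt{|G|}\operatorname{polylog}|G|$ queries, which is optimal up to the logarithmic factor. These are bounds on queries only; the algorithms are not time-efficient.

## 1 Introduction

The hidden shift problem asks for a translation that relates two functions.

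**Problem 1 (Hidden shift).** Let $G$ be a finite group and $X$ a finite set. Given oracles for $f_0,f_1\colon G\to X$, find $s\in G$ such that $f_0(a)=f_1(as)$ for all $a$, or report that none exists.

For injective functions with a promised shift, $\operatorname{polylog}|G|$ queries suffice, by reduction to the hidden subgroup problem [EHK04]. Without injectivity the problem contains unstructured search. Childs, Kothari, Ozols, and Roetteler [CKOR13] studied Boolean functions on $\mathbb Z_2^n$ when one function is *known explicitly*. They observed that search is then the worst case, since $O(\sqrt{2^n})$ queries always suffice. Their argument identifies the oracle from a short list of candidates. If both functions are unknown, there is no such list.

We remove this assumption, and we allow any group action.

**Problem 2 (String isomorphism).** Let $G$ be a known group of $N\times N$ permutation matrices, with $N\ge2$. Given oracles for $x,y\in\{0,1\}^N$, find all $g\in G$ with $y=gx$.

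There is no promise on the input. Throughout, we write
$$\Delta(g):=\|y-gx\|^2,\qquad L:=1+\ln|G|,\qquad \ell:=\lceil\log_2N\rceil+1 .$$
Our algorithm approximates all the Hamming distances $\Delta(g)$ at once.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds with*
$$\Gamma:=\min\bigl\{L\ell^{C},\ e^{C\sqrt{\ell\ln\ell}}\bigr\}.$$
*For every $G$ and every $d_0\in[0,N]$, there is a quantum algorithm that makes at most $\Gamma L\sqrt{N/(L+d_0)}$ queries and, with probability at least $2/3$, outputs numbers satisfying*
$$|\tilde\Delta(g)-\Delta(g)|\le\varepsilon\,(\Delta(g)+d_0)\qquad\text{for all }g\in G.$$
*In particular, taking $d_0=0$ solves Problem 2 with $\Gamma\sqrt{NL}$ queries.*

**Corollary 2.** *Given adjacency matrix oracles for two $n$-vertex graphs, $n^{3/2}e^{O(\sqrt{\log n\log\log n})}$ quantum queries suffice to find all isomorphisms between them with bounded error. The same bound holds for approximating their edit distance within any fixed factor $1+\varepsilon$. The bounded-error quantum query complexity of graph isomorphism in this model is $n^{3/2+o(1)}$.*

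**Corollary 3.** *Problem 1 can be solved with bounded error using $\sqrt{|G|}\operatorname{polylog}|G|$ queries. If every incorrect shift is promised to fail on at least a known fraction $\gamma$ of the points, then $\operatorname{polylog}|G|/\sqrt\gamma$ queries suffice.*

When $x$ is known, Problem 2 is an oracle identification problem. The bound $O(\sqrt{NL})$, and $O(n^{3/2})$ for graphs, then follow from [AIK+04, Kot14]. For two unknown functions, Gavinsky, Roetteler, and Roland [GRR11] obtained $O(n/\sqrt\gamma)$ queries over $\mathbb Z_2^n$ by Fourier sampling, and quantum string matching [RV03] handles cyclic groups. Related problems for quantum states are studied in [GJMM26, LCEB26].

For two unknown graphs, subquadratic algorithms are known when the graphs are promised to be either isomorphic or far from isomorphic [CFMW10]; see also [Kul26]. We know of no earlier $o(n^2)$ bound without a promise. The lower bound $\Omega(n^{3/2})$ is due to Dürr, Heiligman, Høyer, and Mhalla [DHHM06].

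Our algorithm keeps a set $S$ of permutations with $\Delta(g)\le d$ and repeatedly halves $d$. Both strings are nearly invariant under a random walk generated by $S$, so a state encoding their high-frequency parts is cheap to prepare. The difficulty is that $y-gx$ may have much of its weight at low frequencies, where this state carries little signal. We choose the walk so that few elements of $S$ can be told apart at low frequencies. The weaker signal is then offset by a smaller number of quantities to estimate.

Sect. 2 introduces the states we use, and Sect. 3 constructs the walk. Sect. 4 gives the algorithm, its applications, and lower bounds. Sect. 5 lists open questions. Appendix A proves the estimation lemma used by the algorithm.

## 2 Coherent states

Vectors carry the Euclidean norm, and matrices carry the operator norm unless marked otherwise. Operations that do not depend on the input are free.

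**Definition.** The *coherent state* of a real vector $\varphi$ is $|\varphi\rangle:=e^{-\|\varphi\|^2/2}\bigoplus_{k\ge0}\varphi^{\otimes k}/\sqrt{k!}$.

Our vectors always come from a known finite set. Their states span a finite-dimensional space, and we compress all measurements to it.

**Fact.** Coherent states have the following standard properties.

1. $\langle\varphi|\psi\rangle=e^{-\|\varphi-\psi\|^2/2}$. Hence $|\sqrt{\kappa+\kappa'}\,\varphi\rangle$ and $|\sqrt\kappa\,\varphi\rangle|\sqrt{\kappa'}\,\varphi\rangle$ are related by an isometry independent of $\varphi$. We call $|\sqrt\kappa\,\varphi\rangle$ "$\kappa$ copies" for any real $\kappa>0$.
2. Given $0\preceq F\preceq I$, photon counting on $\kappa$ copies yields a Poisson variable of mean $\kappa\langle\varphi,F\varphi\rangle$. To do this, map $\varphi$ to $F^{1/2}\varphi\oplus(I-F)^{1/2}\varphi$ and count in the first summand.
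3. A position measurement on $\kappa$ copies yields $\varphi$ plus centered Gaussian noise of covariance $I/(4\kappa)$.

**Lemma 4 (Preparation).** *Let $W\succeq0$ be known, and let the oracle string $z\in\{0,1\}^{2N}$ be promised to satisfy $\|Wz\|\le B$, where $B>0$. Then $|W^{1/2}z\rangle$ can be prepared within trace distance $\beta$ using $(1+B\sqrt N)\operatorname{poly}(1/\beta)$ queries.*

*Proof.* We use the state conversion theorem [LMR+11, Theorem 4.1]. Let the target states have Gram matrix $\sigma$. Suppose that
$$1-\sigma_{zz'}=\sum_{i:\,z_i\ne z_i'}\langle u_{z,i},v_{z',i}\rangle,$$
where $\sum_i\|u_{z,i}\|^2$ and $\sum_i\|v_{z,i}\|^2$ are at most $T$ for all $z$. The theorem then prepares the states with $(1+T)\operatorname{poly}(1/\beta)$ queries.

Put $b_i(z):=(2z_i-1)(Wz)_i$. Here $\sigma_{zz'}=e^{-q/2}$, where
$$q=\langle z-z',W(z-z')\rangle=\sum_{i:\,z_i\ne z'_i}\bigl(b_i(z)+b_i(z')\bigr).$$
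We have $1-e^{-q/2}=\frac q2\int_0^1e^{-tq/2}\,dt$. The integral is an average of Gram matrices of coherent states, so it equals $\langle\chi_z,\chi_{z'}\rangle$ for some unit vectors $\chi_z$. Take $a^2:=B/\sqrt{2N}$ and
$$u_{z,i}:=\tfrac1{\sqrt2}\bigl(b_i(z)/a,\ a\bigr)\otimes\chi_z,\qquad v_{z,i}:=\tfrac1{\sqrt2}\bigl(a,\ b_i(z)/a\bigr)\otimes\chi_z .$$
These vectors give $T=B\sqrt{2N}$. ∎

We also need a form of shadow tomography with relative error. It is proved in Appendix A.

**Lemma 5 (Estimation).** *Let $h\ge1$ and $\ell^{-O(1)}\le\alpha\le1/2$. Let $\mathcal F$ be a known family of at most $e^h$ real matrices $0\preceq F\preceq I$. Let $\varphi\in\mathbb R^{2N}$ come from a known finite set, with $\|\varphi\|^2\le8N^3$. Then*
$$\min\bigl\{h\ell^{O(1)},\ e^{O(\sqrt{\ell\ln\ell})}\bigr\}$$
*copies of $|\varphi\rangle$ suffice to estimate every $\langle\varphi,F\varphi\rangle$, $F\in\mathcal F$, within $\alpha(\langle\varphi,F\varphi\rangle+h)$, with total failure probability at most $\alpha$.*

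## 3 Geometry of approximate isomorphisms

For a distribution $\mu$ on $G$ with $\mu(g)=\mu(g^{-1})$, define
$$\Lambda:=I-\sum_g\mu(g)\,g,\qquad A:=(\Lambda+I/N)^{-1/2},$$
$$\operatorname{dist}(g,c):=\max\bigl\{\|A(g-c)\|,\ \|(g-c)A\|\bigr\}.$$
The Laplacian $\Lambda$ has spectrum in $[0,2]$. The metric emphasizes its small eigenvalues, which we call low frequencies.

### 3.1 A Laplacian with small nets

**Lemma 6.** *For every nonempty $S\subseteq G$ there is a symmetric distribution $\mu$ on $S\cup S^{-1}$ such that, for every $r>0$, the set $S$ has an $r$-net $\mathcal N\subseteq S$ with*
$$\ln|\mathcal N|=O(1+\ell^3L/r^2).$$

The proof combines entropy increments of random walks [KV83] with Maurey's method of approximating an average by a few samples. Small nets of this kind are related to the leverage bounds used to sparsify Cayley graphs [HLM+25].

*Proof.* Let $\tau$ range over $1,2,4,\dots,2^{\ell-1}$, and let $\upsilon$ be the uniform distribution on $G$. Define
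$$\nu_\tau:=\frac12\upsilon+\frac12\sum_{k\ge0}\frac{\tau^k}{(1+\tau)^{k+1}}\,\mu^{*k}.$$
Write $\nu_\tau g$ for the right translate of $\nu_\tau$ by $g$. Summing the series gives $\tau(\nu_\tau*\mu-\nu_\tau)=\nu_\tau-\omega$, where $\omega$ is the average of $\upsilon$ and the point mass at the identity. Translation preserves entropy, so
$$\tau\sum_g\mu(g)\,\mathrm{KL}(\nu_\tau g\,\|\,\nu_\tau)=\sum_{k\in G}\bigl(\nu_\tau(k)-\omega(k)\bigr)\ln\frac1{\nu_\tau(k)}\le L. \tag{1}$$

*Choosing $\mu$.* For a distribution $\pi$ on $S$, let $\mu$ be its symmetrization and put
$$\psi_g(\pi):=\sum_\tau\tau\bigl[\mathrm{KL}(\nu_\tau g\|\nu_\tau)+\mathrm{KL}(\nu_\tau g^{-1}\|\nu_\tau)\bigr].$$
This is continuous in $\pi$ because $\nu_\tau\ge\upsilon/2$. By (1), every $\pi$ belongs to the closed set $\{\psi_g\le2\ell L\}$ for some $g$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma says that closed subsets of a simplex with this property have a common point. Fix such a point, so that
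$$\psi_g\le2\ell L\qquad\text{for all }g\in S. \tag{2}$$

*Bounding a packing.* Let $P_\tau:=(I+\tau\Lambda)^{-1}$. A random matrix drawn from $\nu_\tau g$ has mean $\frac12P_\tau g$ plus a matrix independent of $g$.

If $\lambda$ is an eigenvalue of $\Lambda$, then $a:=1/(\lambda+1/N)$ lies in $[1/3,N]$. Some $\tau$ therefore lies in $[a,3a]$, and it satisfies $\tau/(1+\tau\lambda)^2\ge a/16$. Hence $A^2\preceq16\sum_\tau\tau P_\tau^2$. Put $\epsilon_\tau:=r/(16\sqrt{\ell\tau})$. If $\operatorname{dist}(g,c)>r$, it follows that for some $\tau$,
$$\|P_\tau(g-c)\|>4\epsilon_\tau\quad\text{or}\quad\|P_\tau(g^{-1}-c^{-1})\|>4\epsilon_\tau . \tag{3}$$
This is possible only when $\epsilon_\tau<1/2$.

Let $\mathcal N$ be a maximal subset of $S$ with pairwise distances greater than $r$. It is an $r$-net. Choose $g\in\mathcal N$ uniformly. For each $\tau$ with $\epsilon_\tau<1/2$, draw $O(\ell/\epsilon_\tau^2)=O(\ell^2\tau/r^2)$ independent samples from each of $\nu_\tau g$ and $\nu_\tau g^{-1}$. By the matrix Hoeffding inequality [Tro12], with probability at least $1/2$ every empirical mean is within $\epsilon_\tau$ of its expectation. In that event (3) identifies $g$.

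The mutual information between $g$ and the samples is at most their average relative entropy with respect to independent samples from the $\nu_\tau$. By (2) this is $O(\ell^3L/r^2)$. Fano's inequality completes the proof. ∎

### 3.2 Differences of Boolean strings

For Boolean strings the *squared* Euclidean distance obeys the triangle inequality. This limits the weight that a difference of two strings can have at low frequencies.

**Lemma 7.** *Let $k$ be a permutation matrix with $\|A(I-k)\|\le r$. If $z\in\{0,1\}^N$ and $u=(I-k)z$, then $\langle u,Au\rangle=O(\ell r\|u\|^2)$.*

*Proof.* The matrix $B:=I-k$ is normal, so $B=|B|V$ for a unitary $V$ commuting with $|B|$. The positive matrix $|B|^{1/2}A|B|^{1/2}$ has the same eigenvalues as $A|B|$, so its norm is at most $r$. Since $u=|B|^{1/2}V|B|^{1/2}z$, we get $\langle u,Au\rangle\le r\langle z,|B|z\rangle$.

The Fourier series $|1-e^{i\vartheta}|=\frac8\pi\sum_{m\ge1}\frac{1-\cos m\vartheta}{4m^2-1}$ gives
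$$\langle z,|B|z\rangle=\frac4\pi\sum_{m\ge1}\frac{\|z-k^mz\|^2}{4m^2-1}.$$
The triangle inequality for Hamming distance bounds each numerator by $\min\{m\|u\|^2,N\}$. As $\|u\|^2$ is an integer, the sum is $O(\ell\|u\|^2)$. ∎

### 3.3 Splitting the distance by frequency

For $g\in G$ and $s>0$, let $v_g:=y-gx$ and $D_g:=A+gAg^{\mathsf T}$. Define
$$R_s(g):=\langle v_g,(I+D_g/s)^{-1}v_g\rangle,\qquad E_s(g):=\Delta(g)-R_s(g).$$
Both lie in $[0,\Delta(g)]$. We will measure the high-frequency part $R_s$. The low-frequency part $E_s$ is nearly determined by a net point.

**Lemma 8.** *If $\Delta(g),\Delta(c)\le d$ and $\operatorname{dist}(g,c)\le\eta s$ with $\eta\le1$, then $|E_s(g)-E_s(c)|=O(d\sqrt{\eta\ell})$.*

*Proof.* Let $u:=v_c-v_g=gx-cx$, so $\|u\|^2\le2d$. We have
$$u=(I-cg^{-1})\,gx,\qquad g^{-1}u=(I-g^{-1}c)\,x .$$
Moreover, $\|A(I-cg^{-1})\|=\|A(g-c)\|$ and $\|A(I-g^{-1}c)\|=\|(g-c)A\|$. Two applications of Lemma 7 give $\langle u,D_gu\rangle=O(\ell\eta sd)$.

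Let $M_g:=I-(I+D_g/s)^{-1}$, so that $E_s(g)=\|M_g^{1/2}v_g\|^2$. Since $0\preceq M_g\preceq I$ and $M_g\preceq D_g/s$,
$$\bigl|E_s(g)-\|M_g^{1/2}v_c\|^2\bigr|\le2\sqrt d\,\|M_g^{1/2}u\|=O(d\sqrt{\eta\ell}).$$
Finally, $D_g-D_c=(g-c)Ag^{\mathsf T}+cA(g-c)^{\mathsf T}$ has norm at most $2\eta s$. The resolvent identity gives $\|M_g-M_c\|\le2\eta$, so replacing $M_g$ by $M_c$ costs at most $2\eta d$. ∎

## 4 The algorithm

### 4.1 One round

**Proposition 9.** *Fix $\varepsilon\in(0,1)$. Let $1\le d\le N$, and let $S\subseteq G$ be a known nonempty set promised to satisfy $\Delta(g)\le d$ for all $g\in S$. Then $\Gamma L\sqrt{N/(L+d)}$ queries suffice to estimate all $\Delta(g)$, $g\in S$, within $\varepsilon d$, with failure probability at most $1/(3\ell)$.*

We describe the procedure here and analyze it in Sect. 4.2.

Choose $g_0\in S$, and replace $x$ by $g_0x$ and $S$ by $Sg_0^{-1}$. Now $S$ contains the identity, so $\|x-y\|^2\le d$. By the triangle inequality, each element of $S\cup S^{-1}$ changes at most $2d$ bits of $x$ and at most $2d$ bits of $y$. Take $\mu$ from Lemma 6. Since $\langle x,\Lambda x\rangle=\frac12\sum_g\mu(g)\|x-gx\|^2\le d$, and likewise for $y$,
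$$\|A^{-1}x\|^2\le2d,\qquad\|A^{-1}y\|^2\le2d. \tag{4}$$

Set $\eta:=c_\varepsilon/\ell^3$ for a small constant $c_\varepsilon>0$, and let
$$s_0:=\max\{1,\sqrt{L/d}\},\qquad s_j:=2^js_0,\qquad\lambda:=\frac L{ds_0}.$$
Let $J$ be the first index with $s_J\ge\sqrt{\ell^3L}/\eta$. Since $L\le1+N\ln N$, we have $J=O(\ell+\log(1/c_\varepsilon))$.

For $0\le j\le J$, choose an $\eta s_j$-net $\mathcal N_j\subseteq S$. Lemma 6 lets us assume
$$\ln(2|\mathcal N_j|)\le h_j:=\frac{C_1\ell^3L}{(\eta s_j)^2},$$
where $C_1$ is an absolute constant, $h_j\ge1$, and $h_J=O(1)$. If $d\ge L$, take $\mathcal N_0:=S$. This obeys the same bound because $s_0=1$. Finally, put
$$\varphi:=\sqrt\lambda\,\bigl(A^{-1/2}x\oplus A^{-1/2}y\bigr).$$

> **Round**$(S,d)$
> 1. Prepare enough copies of $|\varphi\rangle$ for steps 2 and 4.
> 2. For each $j$, estimate $R_s(c)$ for all $c\in\mathcal N_j$ and $s\in\{s_j,2s_j\}$.
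> 3. Estimate $\Delta$ on $\mathcal N_J$ by quantum counting. Combine the results by (5) below to estimate $\Delta$ on $\mathcal N_0$.
> 4. If $d<L$, use a position measurement to extend these estimates to all of $S$.

### 4.2 Analysis

**Step 2.** Let $B_c:=(-cA^{1/2}\ \ A^{1/2})$, an $N\times2N$ matrix. Then $B_c\varphi=\sqrt\lambda\,v_c$ and $B_cB_c^{\mathsf T}=D_c$. Therefore
$$F_{c,s}:=B_c^{\mathsf T}(sI+D_c)^{-1}B_c$$
satisfies $0\preceq F_{c,s}\preceq I$ and $\langle\varphi,F_{c,s}\varphi\rangle=\lambda R_s(c)/s$. Also $\|\varphi\|^2\le4\lambda N\le8N^3$.

Apply Lemma 5 separately for each $j$, with $h=h_j$. The resulting error in $R_s(c)$ is at most
$$\alpha\Bigl(R_s(c)+\frac{h_js}\lambda\Bigr)\le\alpha d\Bigl(1+\frac{2C_1\ell^3}{\eta^2}\cdot\frac{s_0}{s_j}\Bigr).$$
A suitable $\alpha=\ell^{-O(1)}$ makes this at most $\varepsilon d/(8(J+1))$.

**Step 3.** For $g\in\mathcal N_0$, let $c_j\in\mathcal N_j$ be a nearest net point. Start from the identity
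$$\Delta(g)=R_{s_0}(g)+\sum_{j<J}\bigl[E_{s_j}(g)-E_{s_{j+1}}(g)\bigr]+E_{s_J}(g).$$
Replace $g$ by $c_j$ in the $j$th bracket and by $c_J$ in the last term. Lemma 8 gives
$$\Delta(g)=R_{s_0}(g)+\sum_{j<J}\bigl[R_{s_{j+1}}(c_j)-R_{s_j}(c_j)\bigr]+\Delta(c_J)-R_{s_J}(c_J)+O\bigl(Jd\sqrt{\eta\ell}\bigr). \tag{5}$$
The remainder is at most $\varepsilon d/4$ if $c_\varepsilon$ is small enough. Step 2 supplies the $2J+2$ values of $R$ with total error at most $\varepsilon d/4$.

The net $\mathcal N_J$ has $O(1)$ elements, each with $\Delta\le d$. Quantum counting [BHMT02] estimates each of these distances within $\varepsilon d/4$ using $O(\ell\sqrt{N/d})$ queries, including repetitions to reduce the failure probability. Thus we know $\Delta$ on $\mathcal N_0$ within $\varepsilon d$.

**Step 4.** Suppose $d<L$, so that $\lambda=s_0$. We recover the differences between $\Delta(g)$ and its value at a nearby net point exactly.

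Measure the position of $\kappa$ copies and multiply each half of the outcome by $\lambda^{-1/2}A^{1/2}$. This yields $x$ and $y$, each with Gaussian noise of covariance $A/(4\kappa\lambda)$. Call positions $i,i'$ *linked* if $\|A(e_i-e_{i'})\|\le s_0$. For a linked pair, the estimate of $x_i-x_{i'}$ has variance at most $\sqrt2s_0/(4\kappa\lambda)\le1/\kappa$. With $\kappa=O(\ell)$, rounding recovers all these differences, and those of $y$.

We can now write $x=x'+x''$ and $y=y'+y''$, where $x',y'$ are known and $x'',y''$ are constant on each connected component of the graph of links.

Let $g\in S$ and $c\in\mathcal N_0$ satisfy $\operatorname{dist}(g,c)\le s_0$. Every column and every row of $g-c$ is either zero or the difference of the basis vectors of a linked pair. Hence $(g-c)x''=0$ and $(g-c)^{\mathsf T}y''=0$. It follows that
$$\Delta(g)-\Delta(c)=-2\langle y,(g-c)x\rangle=-2\langle y',(g-c)x'\rangle ,$$
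and the right-hand side is known.

**Cost.** Since $h_j\le L\ell^{O(1)}$, steps 2 and 4 use
$$K\le\min\bigl\{L\ell^{O(1)},\ e^{O(\sqrt{\ell\ln\ell})}\bigr\}$$
copies in total. Prepare them together by Lemma 4, with $W=K\lambda(A^{-1}\oplus A^{-1})$. By (4) we may take $B=2K\lambda\sqrt d$. The number of queries is
$$\ell^{O(1)}K\lambda\sqrt{Nd}=\ell^{O(1)}KL\sqrt{N/\max\{L,d\}} .$$
This also covers the cost of quantum counting. Within these bounds, the preparation error and the failure probability of each later step can be made at most $1/(12\ell)$. This proves Proposition 9. ∎

### 4.3 Halving the distance

*Proof of Theorem 1.* Start with $S=G$ and $d=N$. While $S\ne\emptyset$ and $d\ge\max\{1,\varepsilon d_0\}$, apply Proposition 9 with accuracy $\varepsilon/8$. Remove each $g$ whose estimate exceeds $3d/8$, and output that estimate as $\tilde\Delta(g)$. Then halve $d$. When the loop ends, output $\tilde\Delta(g)=0$ for the remaining elements.

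There are at most $\ell$ rounds, so all of them succeed with probability at least $2/3$. In that event:

- An element kept in a round has $\Delta(g)\le d/2$, so the promise for the next round holds.
- An element removed in a round has $\Delta(g)>d/4$, so its error is at most $\varepsilon\Delta(g)$.
- An element left at the end has $\Delta(g)=0$ or $\Delta(g)\le\varepsilon d_0$.

Every round has $d\ge\varepsilon d_0$, so the query bound follows after increasing $C$. ∎

### 4.4 Applications and lower bounds

*Proof of Corollary 2.* Let $S_n$ act on the $N=\binom n2$ pairs of vertices. Then $L=O(n\log n)$, and the edit distance is $\min_g\Delta(g)$. Theorem 1 gives the upper bounds.

Distinguishing an $n$-cycle from a disjoint union of two cycles requires $\Omega(n^{3/2})$ adjacency matrix queries [DHHM06]. Testing isomorphism with a fixed $n$-cycle solves that problem. ∎

*Proof of Corollary 3.* Replace each symbol of $X$ by an independent random string of $t=O(\log|G|)$ bits. With high probability, any two distinct symbols that occur in the input receive strings differing in at least $t/3$ places. A query to a new bit costs two original queries.

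Let $G$ act on $G\times\{1,\dots,t\}$ by right translation. Then $N=t|G|$ and $\Gamma=\operatorname{polylog}|G|$. Apply Theorem 1 with $\varepsilon=1/10$, taking $d_0=0$ for the first claim and $d_0=\gamma N/3$ for the second. In the second case, correct shifts have estimates at most $0.1d_0$ and incorrect shifts have estimates at least $0.8d_0$. A constant number of repetitions absorbs the failure probability of the encoding. ∎

Delta functions show that $\Omega(\sqrt{|G|})$ queries are necessary in every group [BBBV97]. The dependence on $L$ in Theorem 1 is also necessary in general.

**Proposition 10.** *Let $N=2bk$. Let $G=\{t\in\mathbb Z_{2b}^k:\sum_it_i\text{ is even}\}$ act by rotating $k$ blocks of length $2b$. Deciding string isomorphism for $G$ requires $\Omega(\sqrt{Nk})=\Omega(\sqrt{NL/\ell})$ quantum queries.*

*Proof.* Let $x$ have a single one in each block, at position $0$, and let $y$ have a single one in each block. The strings are isomorphic exactly when the positions of the ones in $y$ have even sum.

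Relate two inputs if they differ by moving a single one, within its block, to a position of opposite parity. Each input has $kb$ neighbors. At a position where two related inputs differ, the input holding a one differs from $b$ of its neighbors, and the other input differs from one of its neighbors. Ambainis's adversary bound [Amb02] gives $\Omega(\sqrt{(kb)^2/b})=\Omega(\sqrt{Nk})$. ∎

## 5 Conclusions

Table 1 compares the two ways of specifying the first input. In each row, withholding its description leaves the exponent of the worst-case bound unchanged.

| Problem | One input known [AIK+04, Kot14] | Both unknown (this paper) | Lower bound |
|---|---|---|---|
| Boolean hidden shift, group of order $N$ | $O(\sqrt N)$ | $\sqrt N\operatorname{polylog}N$ | $\Omega(\sqrt N)$ |
| Graph isomorphism | $O(n^{3/2})$ | $n^{3/2+o(1)}$ | $\Omega(n^{3/2})$ |
| String isomorphism | $O(\sqrt{NL})$ | $\sqrt{NL}\,N^{o(1)}$ | $\Omega(\sqrt{NL/\ell})$ for some groups |

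*Table 1. Bounded-error quantum query complexity.*

Several questions remain open.

1. Can graph isomorphism be decided with $O(n^{3/2})$ queries, and can hidden shifts be found with $O(\sqrt{|G|})$ queries?
2. Which parameter of a group action determines the query complexity of its isomorphism problem?
3. For which groups can the algorithm be made time-efficient?

## Appendix A. Estimating many quadratic forms

Here we prove Lemma 5. Write $f(F):=\langle\varphi,F\varphi\rangle$. Symbols that do not appear in that lemma are local to this appendix.

### A.1 The first bound

Jeronimo, Huang, and Liu [JHL26, Theorem 1.2] proved the following; see also [GPS+26]. In any finite dimension, $O(\log M\log(M/\alpha))$ copies of a state suffice to estimate the acceptance probabilities of $M$ known tests within $0.1$, with failure probability $\alpha$.

Apply this to the state $|\sqrt\kappa\,\varphi\rangle$, where $\kappa$ is a large constant times $1/(\alpha^2h)$. Let $\hat f$ be the photon count for $F$ divided by $\kappa$. Its variance is $f(F)/\kappa$, so $|\hat f-f(F)|\le\frac\alpha2(f(F)+h)$ with probability at least $0.9$.

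Use the tests "$\hat f\ge t$" for all $F\in\mathcal F$ and all multiples $t$ of $\alpha h/2$ in $[0,8N^3]$. For each $F$, output the largest $t$ whose estimated acceptance probability is at least $1/2$. Its error is at most $\alpha(f(F)+h)$. The number of copies of $|\varphi\rangle$ is $O(\kappa(h+\ell)^2)=h\ell^{O(1)}$.

### A.2 Strategy for the second bound

Call a matrix $\Sigma\succeq0$ *$(\gamma,\theta)$-accurate* on $\mathcal F$ if
$$|\operatorname{Tr}\Sigma F-f(F)|\le\gamma f(F)+\theta\qquad\text{for all }F\in\mathcal F.$$
A *$(\gamma,\theta)$-violation* is a pair $(F,\sigma)\in\mathcal F\times\{\pm1\}$ with $\sigma(f(F)-\operatorname{Tr}\Sigma F)>\gamma f(F)+\theta$.

We alternate between finding a violation and updating $\Sigma$, as in [ACH+18, BO21]. Applied directly, this takes too many updates. We therefore first obtain coarser estimates on a larger family. These confine the remaining correction to a small ball, where few updates suffice.

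### A.3 Finding a violation

Threshold search with linear dependence on $\log|\mathcal F|$ is due to Chen, O'Donnell, Pelecanos, and Wright [COPW26]. We prove the form we need, using the measurement of [BT23].

**Lemma 11.** *Let $|\mathcal F|\le e^h$ with $h\ge1$, and let $\gamma\ge0$, $\delta,\theta>0$, $\gamma+\delta\le1$, and $\beta\in(0,1)$. Given $\Sigma$, there is a procedure that uses $O(h/(\beta^3\delta\theta))$ copies and returns a pair or passes. Except with probability $\beta$, a returned pair is a $(\gamma,\theta/2)$-violation, and a pass implies that $\Sigma$ is $(\gamma+\delta,\theta)$-accurate.*

*Proof.* Put $b:=\beta/4$ and $\kappa:=8/(b\delta\theta)$, and let $\omega$ be the density matrix of $\kappa$ copies. For $a=(F,\sigma)$, compute $\hat f$ as in A.1, and let the test $T_a$ accept if
$$\sigma(\hat f-\operatorname{Tr}\Sigma F)-(\gamma+\delta/2)\hat f-3\theta/4>0 .$$
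The left side has variance at most $4f(F)/\kappa$. Its mean exceeds $\delta f(F)/2+\theta/4$ if $a$ is a $(\gamma+\delta,\theta)$-violation. Its mean is at most the negative of this number if $a$ is not a $(\gamma,\theta/2)$-violation. In either case, Chebyshev's inequality bounds the error probability by $8/(\kappa\delta\theta)=b$.

Let $p_a:=\operatorname{Tr}\omega T_a$, $K_a:=I+bT_a$, and $Z_k:=\sum_aK_a^{\otimes k}$. For each $k$, the operators
$$M_{a,k}:=\int_0^\infty(Z_k+t)^{-1}K_a^{\otimes k}(Z_k+t)^{-1}\,dt$$
form a POVM. Put $\Psi_k:=\operatorname{Tr}\omega^{\otimes k}\ln Z_k$. Apply the operator Jensen inequality to the last tensor factor, and then bound the operator concave logarithm by its tangent at $Z_k$. This gives
$$\Psi_{k+1}\le\operatorname{Tr}\omega^{\otimes k}\ln\Bigl(Z_k+b\sum_ap_aK_a^{\otimes k}\Bigr)\le\Psi_k+b\sum_ap_a\operatorname{Tr}\omega^{\otimes k}M_{a,k}.$$
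We have $\Psi_0\le2h$, and operator monotonicity gives $\Psi_k\ge k\ln(1+b)\max_ap_a$.

Choose $k$ uniformly from $\{0,\dots,\lceil2h/b^2\rceil-1\}$ and measure $\{M_{a,k}\}$. Summing the displayed inequality shows that the outcome satisfies $\mathbb E\,p_a\ge(1-b)\max_ap_a-b$. Run $T_a$ on a fresh $\omega$. Return $a$ if it accepts, and pass otherwise.

If a $(\gamma+\delta,\theta)$-violation exists, we pass with probability at most $3b$. We return an invalid pair with probability at most $b$. ∎

### A.4 Sparse sums

Fix $\rho\ge2$ and $0<\delta\le1/10$. For a large constant $C_2$, set
$$s:=16\rho,\qquad m:=\lceil C_2s^4\ell/\delta^2\rceil,\qquad m':=\lceil C_2s\ell/\delta^2\rceil .$$
A *sparse sum* over $\mathcal F$ is a combination of at most $m'$ members of $\mathcal F$, with repetition allowed and coefficients in $\{1/m,2/m,\dots,1\}$. Given $\Sigma$, put $X:=\Sigma^{1/2}$. For real $2N\times2N$ matrices $\Xi$, define
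$$Q_F(\Xi):=\operatorname{Tr}F(X+\Xi)(X+\Xi)^{\mathsf T}.$$
We write $\|\cdot\|_2$ for the Frobenius norm. The next lemma is an instance of leverage score sampling [SS11].

**Lemma 12.** *Let $E=\frac1m\sum_{i=1}^kF_i$ with $F_i\in\mathcal F$ and $k\le m$. There is a sparse sum $E'$, with coefficients totaling at most $4k/m$, such that $|f(E')-f(E)|\le\delta f(E)$ and*
$$|Q_{E'}(\Xi)-Q_E(\Xi)|\le\delta\bigl(Q_E(\Xi)+\|\Xi\|_2^2/s\bigr)\qquad\text{for all }\Xi .$$

*Proof.* Consider the following quadratic forms in $4N^2+1$ real variables:
$$q_i(t,\Xi):=\tfrac1m\|F_i^{1/2}(tX+\Xi)\|_2^2,\qquad q:=\sum_iq_i+\|\Xi\|_2^2/s .$$
Let $\Xi_0$ minimize $q(1,\cdot)$, with minimum $v$. Then
$$q(t,\Xi)\ge t^2v+\|\Xi-t\Xi_0\|_2^2/s,\qquad q_i(t,\Xi)\le2t^2q_i(1,\Xi_0)+\tfrac2m\|\Xi-t\Xi_0\|_2^2 .$$
With the convention $0/0=0$, define
$$w_i:=\frac{2q_i(1,\Xi_0)}v+\frac{2s}m+\frac{f(F_i)}{mf(E)} .$$
Then $q_i\le w_iq$ and $f(F_i)/m\le w_if(E)$, while $\sum_iw_i\le2s+3$.

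For a large constant $C_3$, let $k_i:=\max\{1,\lfloor\delta^2/(C_3\ell w_i)\rfloor\}$. Since $w_i\ge1/m$, we have $k_i\le m$. Keep each $F_i$ independently with probability $1/k_i$, with coefficient $k_i/m$.

Each term with $k_i>1$ contributes a form bounded by $\delta^2q/(C_3\ell)$, and contributes at most $\delta^2f(E)/(C_3\ell)$ to $f$. By the matrix and scalar Bernstein inequalities [Tro12], each of the two approximations fails with probability at most $0.1$. The expected number of terms is $O(s\ell/\delta^2)$, and the expected total coefficient is $k/m$. Each of these quantities exceeds four times its expectation with probability at most $1/4$. So some outcome meets all the requirements. ∎

### A.5 Refining the estimates

Let $\mathcal F^+$ consist of $\mathcal F$ together with the matrices
$$G_1:=\tfrac12\bigl[(I-sE)^{-1}-(I+sE'_-)^{-1}\bigr],\qquad G_2:=I-(I+sE_-')^{-1}, \tag{6}$$
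for all sparse sums $E'_+,E'_-$ such that $E:=E'_+-E'_-\preceq I/(2s)$. Since $I/2\preceq I-sE\preceq I+sE'_-$, these matrices lie between $0$ and $I$.

**Lemma 13.** *Let $0\le\gamma\le1/2$, and suppose that a known $\Sigma$ is $(\gamma,\rho\theta)$-accurate on $\mathcal F^+$. Then at most $m$ calls to Lemma 11 on $\mathcal F$, with $\gamma+4\delta$ in place of $\gamma$, produce a matrix that is $(\gamma+5\delta,\theta)$-accurate on $\mathcal F$, provided no call errs.*

*Proof.* Put $R:=s^2\theta$. We choose hypotheses $\Sigma_1,\Sigma_2,\dots$ from the convex hull of
$$\{(X+\Xi)(X+\Xi)^{\mathsf T}:\|\Xi\|_2^2\le R\}.$$
If the call on $\Sigma_i$ passes, we are done. Otherwise it returns a violation $(F_i,\sigma_i)$, and we give the gain function $\Sigma'\mapsto(\sigma_i+\delta)\operatorname{Tr}\Sigma'F_i$ to an online learner.

*The learner.* Let $a:=\operatorname{Tr}\Sigma F_i$. Then $|\operatorname{Tr}\Sigma_iF_i-a|\le2\sqrt{Ra}+R$. Comparing the violation with the accuracy of $\Sigma$ gives
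$$4\delta f(F_i)\le2R+2\sqrt{Ra},\qquad a\le2f(F_i)+R.$$
Hence $a=O(R/\delta^2)$.

Represent $\Xi$ by the unit vector $\frac1{\sqrt2}\bigl(1,\ \Xi/\sqrt R,\ \sqrt{1-\|\Xi\|_2^2/R}\bigr)$. The hypothesis is an affine function of the density matrix of this vector. Up to an additive constant, each gain is the expectation of an operator of norm $O(\sqrt{Ra}+R)=O(R/\delta)$.

On a compact convex set of density matrices of dimension $p$, with linear gains of norm at most $B$, follow-the-regularized-leader with the von Neumann entropy has average regret $O(B\sqrt{\ln p/m})$ over $m$ rounds [Haz16, ACH+18]. By our choice of $m$, this is at most $\theta/8$.

*Suppose that none of the first $m$ calls passes.* Let $E_\pm:=\frac1m\sum_{i:\,\sigma_i=\pm1}F_i$. Each returned pair is a $(\gamma+4\delta,\theta/2)$-violation. The learner's gain in round $i$ is therefore at most
$$\begin{cases}(1-\gamma)(1-\delta)f(F_i)-3\theta/8&\text{if }\sigma_i=1,\\ -(1+\gamma)(1+\delta)f(F_i)-3\theta/8&\text{if }\sigma_i=-1.\end{cases}$$
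By the regret bound, every $\Xi$ with $\|\Xi\|_2^2\le R$ satisfies
$$(1+\delta)Q_{E_+}(\Xi)-(1-\delta)Q_{E_-}(\Xi)\le(1-\gamma)(1-\delta)f(E_+)-(1+\gamma)(1+\delta)f(E_-)-\theta/4 .$$

Apply Lemma 12 to $E_\pm$ to obtain $E'_\pm$. Put $E:=E'_+-E'_-$ and $b:=(1-\gamma)f(E'_+)-(1+\gamma)f(E'_-)$. Since $2\delta\le1/4$,
$$Q_E(\Xi)-\frac{\|\Xi\|_2^2}{4s}\le b-\frac\theta4\qquad\text{whenever }\|\Xi\|_2^2\le R. \tag{7}$$

The coefficients of the two sparse sums total at most $4$, so the accuracy of $\Sigma$ gives $Q_E(0)\ge b-4\rho\theta=b-R/(4s)$. On the sphere $\|\Xi\|_2^2=R$, inequality (7) therefore implies
$$Q_E(\Xi)-Q_E(0)<R/(2s).$$
Averaging over $\pm\Xi$ shows that $E\preceq I/(2s)$.

Thus $Q_E(\Xi)-\|\Xi\|_2^2/s$ is concave, and it is smaller on the sphere than at $0$. Its global maximum lies inside the ball. The maximum is attained at $X+\Xi=(I-sE)^{-1}X$ and equals $\operatorname{Tr}\Sigma H$, where $H:=E(I-sE)^{-1}$. By (7),
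$$\operatorname{Tr}\Sigma H\le b-\theta/4. \tag{8}$$

On the other hand, the matrices (6) belong to $\mathcal F^+$, and $sH=2G_1-G_2$. We also have $H\succeq E$ and $G_2\preceq sE'_-$. The accuracy of $\Sigma$ gives
$$\begin{aligned}s\operatorname{Tr}\Sigma H&\ge2(1-\gamma)f(G_1)-(1+\gamma)f(G_2)-3\rho\theta\\&=(1-\gamma)f(sH)-2\gamma f(G_2)-3\rho\theta\\&\ge sb-3\rho\theta .\end{aligned}$$
So $\operatorname{Tr}\Sigma H\ge b-3\theta/16$, which contradicts (8). ∎

### A.6 Choosing the parameters

Set
$$\rho:=e^{\sqrt{\ell\ln\ell}},\qquad J:=\lceil\log_\rho(8N^3/\alpha)\rceil,\qquad\delta:=\frac\alpha{10J},\qquad\beta:=\frac\alpha{Jm}.$$
Let $\mathcal F_0:=\mathcal F$, $\mathcal F_{j+1}:=\mathcal F_j^+$, and $\theta_j:=\alpha h\rho^j$. Since $|\mathcal F^+|\le|\mathcal F|+2(m|\mathcal F|+1)^{2m'}$, there is $B=\ell^{O(1)}$ such that $\ln|\mathcal F_j|\le h(\rho B)^j$.

The zero matrix is $(0,\theta_J)$-accurate on $\mathcal F_J$, because $\|\varphi\|^2\le\theta_J$. Apply Lemma 13 for $j=J-1,\dots,0$. Except with probability $Jm\beta=\alpha$, the result is $(\alpha/2,\alpha h)$-accurate on $\mathcal F$.

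A call at level $j$ uses
$$O\Bigl(\frac{h(\rho B)^j}{\beta^3\delta\theta_j}\Bigr)=O\Bigl(\frac{B^j}{\beta^3\delta\alpha}\Bigr)$$
copies. Since $J=O(\sqrt{\ell/\ln\ell})$, the total is $B^J(\rho\ell)^{O(1)}=e^{O(\sqrt{\ell\ln\ell})}$. This proves Lemma 5. ∎
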